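# Bilinear Data-Driven Min-Max MPC: Near-Optimal Feedback in Quadratic Time for Few Inputs and Ellipsoidal Model Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study min-max model predictive control (MPC) of unknown discrete-time bilinear systems from noisy input-state data. Existing schemes certify an upper bound on the worst-case cost, with no guarantee that it is close to optimal. Assuming a bounded set of consistent models and a local robust terminal controller, we construct a scheme that is recursively feasible, satisfies the constraints, and converges to a robust invariant set. Its certified cost is at most $\epsilon$ above the best cost that any causal controller can guarantee with an $\epsilon$-margin on the noise bound and the noise gain. For an ellipsoidal model set and $n$ states, each MPC step takes $O(n^2)$ operations, provided that $\epsilon$, the number of inputs, and a bound on the problem norms and the optimal cost are fixed. For the exact model set defined by pointwise noise bounds, the scheme reaches the same accuracy with more computation, and we prove that this task is NP-hard even with one input. The constants are very large, so the complexity bound is theoretical.

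## I. Introduction

Data-driven control derives controllers and their guarantees from measured trajectories. Bilinear systems are an important test case. They arise in applications, and they serve as Koopman surrogates of more general nonlinear systems [1]. Such surrogates typically have many states and few inputs.

With bounded noise, the data determine a set of consistent models. This set is a matrix ellipsoid under an energy bound [2] and an intersection of quadratic constraints under pointwise bounds [3]. Data-driven min-max MPC [4], which builds on [5], minimizes a bound on the worst-case cost over this set. Xie, Berberich, Strässer and Allgöwer [6] extended it to bilinear systems. They prove that feasibility of a sum-of-squares (SOS) program yields a cost bound, recursive feasibility, constraint satisfaction, and convergence to a robust positive invariant (RPI) set.

Later work treats nonlinear dictionaries [7], integral quadratic constraints [8], Koopman residuals [9], and tubes for scalar bilinear systems [10]; see also the survey [11]. These designs fix a controller structure and give sufficient conditions. They do not say whether a design will be found when a good controller exists.

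Optimization over all causal controllers is the subject of minimax adaptive control [12]. Known results include Bellman inequalities for finite sets of linear models [13], information states [14], and exact solutions for special linear families [15], [16]. We are not aware of a near-optimal method for constrained bilinear systems whose complexity is polynomial in the state dimension.

In this paper, we strengthen Theorems 1 and 2 of [6] by adding an approximate converse. We assume a bounded model set and a local terminal controller. The latter exists whenever [6, Theorem 2] applies.

- Theorem 1 gives closed-loop guarantees. With the solution of [6] as terminal controller, our cost bound is never larger than theirs.
- Theorem 2 shows that the bound is at most $\epsilon$ above the optimum of an $\epsilon$-tightened problem. This optimum ranges over all causal controllers, including those that probe the system and learn online. For an ellipsoidal model set, with the number of inputs, the accuracy, and the norm and cost bounds fixed, the scheme takes $O(n^3)$ operations offline and $O(n^2)$ per step.
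- Theorem 3 shows that polynomial complexity is impossible for the exact pointwise-noise set, unless P = NP.

The idea is to quantize the input instead of the state. For a fixed input sequence, the dynamics are affine in the state. The min-max problem then involves a number of quadratic functions that does not depend on $n$.

Section II states the problem. Section III develops the scheme and proves the three theorems. Section IV shows that the scheme covers an example for which the SOS program of [6] is infeasible at every degree. Section V concludes.

**Notations:** We write $\mathbb N=\{0,1,\dots\}$, $\mathbb I_{[a,b]}=\{a,\dots,b\}$ and $\|x\|_P^2=x^\top Px$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $e_j$ is the $j$th unit vector. A $\delta$-net of a set is a finite subset that has a point within distance $\delta$ of every element. We count real arithmetic operations and charge $O(n^3)$ for a symmetric eigendecomposition of order $n$.

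## II. Problem Setup

The system is
$$x_{t+1}=\Theta_s z(x_t,u_t)+\omega_t,\qquad z(x,u)=\begin{bmatrix}x\\u\\u\otimes x\end{bmatrix}\in\mathbb R^p, \tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and an unknown constant matrix $\Theta_s=[A_s\ B_s\ \tilde B_s]$.

**Assumption 1.** Both offline and online, the noise lies in $\mathbb W=\{\omega:\|\omega\|_G\le1\}$, where $G\succ0$ is known.

A recorded trajectory of length $T$, with regressors $z_i^d=z(x_i^d,u_i^d)$, defines the set of consistent models
$$\Sigma=\{\Theta:\ x_{i+1}^d-\Theta z_i^d\in\mathbb W\ \ \forall i\in\mathbb I_{[0,T-1]}\}.$$
As in [6], the stage cost is $\ell(u,x)=\|u\|_R^2+\|x\|_Q^2$, and the constraint sets are $\mathbb U=\{u:\|u\|_{S_u}\le1\}$ and $\mathbb X=\{x:\|x\|_{S_x}\le1\}$. Here $Q,R,S_u\succ0$ and $S_x\succeq0$. We fix $x_0\in\mathbb X$ and a noise gain $c>\lambda:=\lambda_{\min}(Q)$.

A *causal policy* is an arbitrary sequence of maps $u_t=\pi_t(x_0,\dots,x_t)\in\mathbb U$. For a model set $\mathcal M$ and $\epsilon\in[0,1)$, let $J_\epsilon^*(\mathcal M)$ be the infimum of all $\gamma$ for which some causal policy achieves
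$$x_t\in\mathbb X,\qquad \sum_{k<t}\ell(u_k,x_k)\le\gamma+(1-\epsilon)c\sum_{k<t}\|\omega_k\|^2\qquad\forall t\in\mathbb N \tag{2}$$
for every $\Theta\in\mathcal M$ and every noise sequence with $\operatorname{dist}(\omega_k,\mathbb W)\le\epsilon$.

Thus $J_0^*$ is the min-max value, and $J_\epsilon^*\ge J_0^*$ is the value of the tightened problem. For zero online noise, (2) bounds the worst-case infinite-horizon cost under feedback, as in [6, Theorem 1]. The noise term is the one in the dissipation inequality [6, (21)].

Let $\gamma_{\rm RPI}=c^2/(\lambda\,\lambda_{\min}(G))$.

**Assumption 2.** We know a matrix $0\prec P\preceq cI$, a level $\gamma_f\ge\gamma_{\rm RPI}$ and a feedback $u_f$ with the following properties. Every $x\in\mathcal E_f=\{x:\|x\|_P^2\le\gamma_f\}$ satisfies $x\in\mathbb X$, $u_f(x)\in\mathbb U$, and
$$\|\Theta z(x,u_f(x))+\omega\|_P^2-\|x\|_P^2\le-\ell(u_f(x),x)+c\|\omega\|^2 \tag{3}$$
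for all $\Theta\in\Sigma$ and $\omega\in\mathbb W$.

**Remark 1.** Under the hypotheses of [6, Theorem 2], Assumption 2 holds with the matrix $P$, the level $\gamma$ and the rational controller computed there at time zero; see [6, (8d), (18)]. Moreover, $x_0\in\mathcal E_f$ in that case. We do not require $x_0\in\mathcal E_f$, and we need (3) only on $\mathcal E_f$ rather than on $\mathbb R^n$.

## III. Near-Optimal Bilinear Data-Driven Min-Max MPC

Section III-A describes consistency with the data by quadratic inequalities. Section III-B constructs the scheme, Section III-C proves its closed-loop guarantees, and Section III-D addresses optimality and complexity.

### A. Data-Driven System Characterization

**Assumption 3.** We know $\hat\Theta_i\in\mathbb R^{n\times p}$, $E_i\in\mathbb R^{n\times n}$ and $F_i\in\mathbb R^{p\times p}$ such that
$$\Sigma\subseteq\mathcal C:=\bigcup_{i=1}^q\{\hat\Theta_i+E_i\Delta F_i:\|\Delta\|\le1\}.$$

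We use Douglas' lemma [17]: $D^\top D\preceq Y^\top Y$ holds if and only if $D=\Delta Y$ for some $\|\Delta\|\le1$. If $\Psi=\frac1T\sum_i z_i^d(z_i^d)^\top\succ0$, there are two natural covers.

*(a) One ellipsoid.* Let $\hat\Theta$ be the least-squares estimate, with residuals $\hat\omega_i$. Put $E=(G^{-1}-\frac1T\sum_i\hat\omega_i\hat\omega_i^\top)^{1/2}$ and $F=\Psi^{-1/2}$. Completing the square and applying Douglas' lemma shows that $\{\hat\Theta+E\Delta F:\|\Delta\|\le1\}$ equals
$$\Sigma_{\rm e}=\Big\{\Theta:\sum_i(x_{i+1}^d-\Theta z_i^d)(x_{i+1}^d-\Theta z_i^d)^\top\preceq TG^{-1}\Big\}\supseteq\Sigma .$$
This is the exact consistency set under an energy bound [2], [3].

*(b) A fine cover.* The set $\Sigma$ is compact. Let the $\hat\Theta_i$ form a $\delta$-net of $\Sigma$, and put $E_i=\delta I$, $F_i=I$.

Throughout, $\kappa\ge1$ is a common upper bound on
$$c,\ \gamma_f,\ \gamma_f^{-1},\ \|x_0\|\quad\text{and the norms of}\quad Q,\ Q^{-1},\ R,\ S_x,\ S_u^{-1},\ G^{-1},\ \hat\Theta_i,\ E_i,\ F_i. \tag{4}$$

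Fix a horizon $N\ge1$. A *history* of length $t\le N$ is a tuple $h=(x_0,u_0,\dots,u_{t-1},x_t)$ with inputs in $\mathbb U$. Write $z_k=z(x_k,u_k)$ and $Z=[z_0\cdots z_{t-1}]$.

For $t\ge1$, an *explanation* $\xi=(i,D,V)$ consists of an index $i\in\mathbb I_{[1,q]}$ and matrices $D=[d_0\cdots d_{t-1}]$ and $V=[v_0\cdots v_{t-1}]$ in $\mathbb R^{n\times t}$. Its noise and residuals are
$$w_k=G^{-1/2}v_k,\qquad r_k=x_{k+1}-\hat\Theta_iz_k-E_id_k-w_k.$$
Consistency is measured by the $3t\times3t$ block-diagonal matrix
$$C(h,\xi)=\operatorname{diag}\Big(Z^\top F_i^\top F_iZ-D^\top D,\ \ (1-\|v_k\|^2)_{k<t},\ \ (-\|r_k\|^2)_{k<t}\Big).$$

**Lemma 1.** Let $\rho=2\kappa(9\kappa^3)^N$.

i) If $h$ is generated by some $\Theta\in\mathcal C$ with noise $\omega_k\in\mathbb W$, then it has an explanation with $C(h,\xi)\succeq0$ and $w_k=\omega_k$.

ii) Suppose $C(h,\xi)\succeq-\mu^2I$ with $\mu\in[0,1]$. Then all $x_k,d_k,v_k$ have norm at most $\rho$. Moreover, there is a $\Theta\in\mathcal C$ such that, for all $k<t$,
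$$\|x_{k+1}-\Theta z_k-w_k\|\le(1+\kappa)\mu,\qquad \operatorname{dist}(w_k,\mathbb W)\le\kappa\mu.$$

*Proof.* For i), write $\Theta=\hat\Theta_i+E_i\Delta F_i$ and take $D=\Delta F_iZ$, $v_k=G^{1/2}\omega_k$.

For ii), the diagonal entries of $C$ give $\|d_k\|\le\kappa\|z_k\|+1$, $\|v_k\|\le\sqrt{1+\mu^2}$ and $\|r_k\|\le\mu$. Also, $\|z_k\|\le2\kappa(1+\|x_k\|)$. Hence
$$1+\|x_{k+1}\|\le4\kappa^3(1+\|x_k\|)+2+\kappa+\sqrt{2\kappa}\le9\kappa^3(1+\|x_k\|),$$
and the norm bounds follow by induction. The bound on $\operatorname{dist}(w_k,\mathbb W)$ follows from $\|v_k\|\le1+\mu$.

Finally, apply Douglas' lemma with $Y^\top=[Z^\top F_i^\top\ \ \mu I]$. It gives $D=\Delta F_iZ+\mu\Delta'$ with $\|[\Delta\ \Delta']\|\le1$. For $\Theta=\hat\Theta_i+E_i\Delta F_i$, the vector $x_{k+1}-\Theta z_k-w_k$ is the sum of $r_k$ and a column of $\mu E_i\Delta'$. ∎

A single $\Theta$ explains the whole history. The matrix $C$ therefore also records what the controller learns online.

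### B. Bilinear Data-Driven Min-Max MPC Scheme

Fix $\delta,\eta\in(0,1]$. Let $\mathbb U_\delta$ be the image under $S_u^{-1/2}$ of a $(\delta/\kappa)$-net of the unit ball with at most $(1+2\kappa/\delta)^m$ points. Then $\mathbb U_\delta$ is a $\delta$-net of $\mathbb U$. Let $\Gamma=\delta\mathbb N\cap[0,\kappa+1]$.

The controller is dual-mode, as in [18], [6]. It either applies an input from $\mathbb U_\delta$ or stops, which means that it switches to $u_f$ permanently. Its action sets are
$$\mathbb A_0=\mathbb U_\delta,\qquad \mathbb A_t=\mathbb U_\delta\cup\{\text{stop}\}\quad(0<t<N),\qquad\mathbb A_N=\{\text{stop}\}.$$

For $\gamma\in\Gamma$ and a history of length $t\ge1$, the following functions measure violations of the state constraints, the terminal constraint and the cost bound:
$$\begin{aligned}
g_j(h,\xi)&=\|x_j\|_{S_x}^2-1,\qquad j\in\mathbb I_{[1,t]},\\
g_{t+1}(h,\xi)&=\|x_t\|_P^2-\gamma_f,\\
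g_{t+2}(h,\xi)&=\sum_{k<t}\big(\ell(u_k,x_k)-c\|w_k\|^2\big)+\|x_t\|_P^2-\gamma .
\end{aligned}$$

Consider a game in which an adversary chooses the successor states and must explain them once the controller stops. Postponing the choice of the model in this way is standard in minimax adaptive control [12]–[14]. The action values are
$$\begin{aligned}
W_\gamma(h,\text{stop})&=\max\Big\{-1,\ \sup_\xi\max_j\min\{\lambda_{\min}(C(h,\xi)),\,g_j(h,\xi)\}\Big\},\\
W_\gamma(h,u)&=\sup_{x\in\mathbb R^n}\ \min_{a\in\mathbb A_{t+1}}W_\gamma((h,u,x),a).
\end{aligned} \tag{5}$$
If $W_\gamma(h,\text{stop})<0$, then no consistent explanation violates any requirement.

To evaluate (5), we need a lemma on quadratic optimization. Problems with a fixed number of quadratic functions are solvable in polynomial time [19], [20], but the exponents of those algorithms grow with that number. The lemma below trades accuracy for a fixed exponent. It combines a grid on a nonconvex eigenspace, as in [21], with the orthogonalization argument behind the convexity of joint essential numerical ranges [22].

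**Lemma 2.** Let $\mathcal H(y)$ be a symmetric $s\times s$ matrix whose entries are polynomials of degree at most two in $y\in\mathbb R^\nu$. Suppose $\|\mathcal H(y)\|\le L$ for $\|y\|\le2$. Then one can compute a number $\hat\psi$ with
$$\max_{\|y\|\le1}\lambda_{\min}(\mathcal H(y))\le\hat\psi\le\sup_{y\in\mathbb R^\nu}\lambda_{\min}(\mathcal H(y))+\eta. \tag{6}$$
This takes $O(\nu^3)$ operations that involve only the quadratic part of $\mathcal H$, and $O(\nu^2)$ further operations. The constants depend only on $s$ and $L/\eta$.

*Proof.* **Part I: A relaxation.** Let $\mathcal D=\{\Lambda\succeq0:\operatorname{tr}\Lambda=1\}$, and let $\Lambda_1,\dots,\Lambda_l$ be an $\eta/(2L)$-net of $\mathcal D$ in the trace norm. Put $f_i(y)=\operatorname{tr}(\Lambda_i\mathcal H(y))$, and write its quadratic part as $y^\top M_iy$ with $M_i$ symmetric.

Set $\tau=ls^2$. Let $\theta_i$ be the maximum of zero and the $(\tau+1)$th largest eigenvalue of $M_i$. Let $\mathcal S$ be the span of the $\tau$ leading eigenvectors of each of $M_1,\dots,M_l$. If $\nu\le\tau$, set $\theta_i=0$ and $\mathcal S=\mathbb R^\nu$ instead. In both cases, $\dim\mathcal S\le l\tau$. Define
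$$\phi(y)=\min_i\big[f_i(y)+\theta_i(1-\|y\|^2)\big],\qquad\psi=\max_{\|y\|\le1}\phi(y).$$
Since $f_i\ge\lambda_{\min}(\mathcal H)$ and $\theta_i\ge0$, the number $\psi$ is at least the left side of (6).

**Part II: Accuracy.** Let $\bar y$ attain $\psi$, and expand
$$\mathcal H(\bar y+\zeta)=\mathcal H(\bar y)+\mathcal H_1(\zeta)+\mathcal H_2(\zeta,\zeta),$$
where $\mathcal H_1$ is linear and $\mathcal H_2$ is symmetric and bilinear. We successively choose $\zeta_1,\dots,\zeta_l$ with
$$\mathcal H_1(\zeta_i)=0,\qquad\mathcal H_2(\zeta_j,\zeta_i)=0\quad(j<i). \tag{7}$$
For each $i$, these are at most $\tau$ homogeneous linear equations. If $\theta_i=0$, take $\zeta_i=0$. Otherwise, take a solution with $\|\zeta_i\|^2=1-\|\bar y\|^2$ in the span of the $\tau+1$ leading eigenvectors of $M_i$. In both cases, $\|\bar y+\zeta_i\|\le2$ and
$$f_i(\bar y+\zeta_i)=f_i(\bar y)+\zeta_i^\top M_i\zeta_i\ge f_i(\bar y)+\theta_i(1-\|\bar y\|^2)\ge\psi .$$
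By the net property, $\max_i\operatorname{tr}(\Lambda\mathcal H(\bar y+\zeta_i))\ge\psi-\eta/2$ for every $\Lambda\in\mathcal D$. The minimax theorem for bilinear functions on compact convex sets then gives weights $\alpha_i\ge0$ with $\sum_i\alpha_i=1$ and
$$\sum_i\alpha_i\mathcal H(\bar y+\zeta_i)\succeq(\psi-\eta/2)I.$$
By (7), the left side equals $\mathcal H(\bar y+\sum_i\sqrt{\alpha_i}\,\zeta_i)$. Hence $\psi\le\sup_y\lambda_{\min}(\mathcal H(y))+\eta/2$.

**Part III: Computation.** We have $|f_i|\le L$ on the ball of radius two. The identities
$$2y^\top M_iy=f_i(y)+f_i(-y)-2f_i(0),\qquad 2\nabla f_i(y)^\top\zeta=f_i(y+\zeta)-f_i(y-\zeta)$$
give $\|M_i\|\le L/2$, and $\|\nabla f_i\|\le L$ on the unit ball. Each function in the minimum defining $\phi$ thus has gradient norm at most $2L$ there. Since $M_i\preceq\theta_iI$ on $\mathcal S^\perp$, the function $\phi$ is concave on every translate of $\mathcal S^\perp$.

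Take a cubic lattice in $\mathcal S$ whose cells have diameter $\eta/(8L)$. Rounding the $\mathcal S$-coordinates of $\bar y$ toward zero keeps it in the unit ball and lowers $\phi$ by at most $\eta/4$.

For each lattice point $y_0$ in the unit ball, maximize $\phi$ over the intersection of $y_0+\mathcal S^\perp$ with that ball. The projected subgradient method started at $y_0$ has error at most $2L/\sqrt k$ after $k$ steps [23, Theorem 3.2]. So $\lceil(8L/\eta)^2\rceil$ steps, each of cost $O(\nu^2)$, give error at most $\eta/4$. The number of lattice points is bounded in terms of $s$ and $L/\eta$.

The best value found lies in $[\psi-\eta/2,\psi]$. Adding $\eta/2$ to it gives $\hat\psi$. ∎

**Lemma 3.** Let $h$ be a history of length $t\le N$ with inputs in $\mathbb U_\delta$ and states of norm at most $\rho$. For $a\in\mathbb A_t$ and $\gamma\in\Gamma$, one can compute $\widehat W_\gamma(h,a)$ with
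$$W_\gamma(h,a)\le\widehat W_\gamma(h,a)\le W_\gamma(h,a)+\eta$$
in $O(q^bn^2)$ operations. This requires a single offline computation of $O(q^bn^3)$ operations. The exponent $b$ and the constants depend only on $m,\kappa,N,\delta,\eta$.

*Proof.* If $a\in\mathbb U_\delta$, let $\mathcal T$ be the set of words over $\mathbb U_\delta$ that begin with $a$ and have length at most $N-t$. Assign a state $x_\sigma$ to each $\sigma\in\mathcal T$. Let $h_\sigma$ extend $h$ by the inputs in $\sigma$ and the states assigned to its nonempty prefixes. If $a=\text{stop}$, let $\mathcal T$ contain only the empty word, with $h_\sigma=h$.

Assign to each word an explanation $\xi_\sigma=(i_\sigma,D_\sigma,V_\sigma)$ and a violation index $j_\sigma$. Collect the indices $(i_\sigma,j_\sigma)$ in $\iota$ and the variables $(x_\sigma,D_\sigma,V_\sigma)$ in $y$. Define
$$\mathcal H_\iota(y)=\operatorname{diag}\big(C(h_\sigma,\xi_\sigma),\ g_{j_\sigma}(h_\sigma,\xi_\sigma)\big)_{\sigma\in\mathcal T}.$$

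For finitely many functions of separate variables, $\min_k\sup_{y_k}\varphi_k(y_k)=\sup_{(y_k)}\min_k\varphi_k(y_k)$. Moreover, $\max\{-1,\cdot\}$ commutes with minima and suprema. Applying these facts to (5), from the longest words backward, yields
$$W_\gamma(h,a)=\max\Big\{-1,\ \max_\iota\sup_y\lambda_{\min}(\mathcal H_\iota(y))\Big\}. \tag{8}$$
There are at most $(q(N+2))^{|\mathcal T|}$ choices of $\iota$. The matrix $\mathcal H_\iota$ has order at most $(3N+1)|\mathcal T|$, and $y$ consists of at most $(2N+1)|\mathcal T|$ vectors in $\mathbb R^n$.

Since $z(x,u)$ is affine in $x$, the entries of $\mathcal H_\iota$ have degree at most two jointly in $y$ and the states in $h$. The quadratic part in $y$ therefore depends only on $\iota$, $a$ and the inputs in $h$. All these cases can be enumerated offline. The remaining coefficients take $O(n^2)$ operations to compute.

By Lemma 1, $\lambda_{\min}(\mathcal H_\iota(y))\ge-1$ implies $\|y\|\le\bar\rho:=\rho\sqrt{(2N+1)|\mathcal T|}$. Restricting $y$ to this ball thus leaves (8) unchanged.

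For $\|y\|\le2\bar\rho$, each entry of $\mathcal H_\iota$ is a sum of boundedly many constants and inner products. By (4), $\|P\|\le c$ and $\|u\otimes x\|=\|u\|\|x\|$, these terms are bounded in terms of $m,\kappa,N,\delta$. The same is then true of $\|\mathcal H_\iota(y)\|$. Apply Lemma 2 to each map $y\mapsto\mathcal H_\iota(\bar\rho y)$, and return $\max\{-1,\max_\iota\hat\psi_\iota\}$. ∎

The tree in this proof branches over inputs. The scenario tree of min-max feedback MPC [24] branches over extreme disturbances instead, and its size grows with their dimension.

At time $t$, given the measured history $h_t$, the MPC problem is the finite search
$$\min_{\gamma\in\Gamma,\ a\in\mathbb A_t}\gamma\qquad\text{s.t.}\qquad\widehat W_\gamma(h_t,a)\le-(N+1-t)\eta. \tag{9}$$
Denote its solution by $(\gamma_t^\star,a_t^\star)$, with ties broken by a fixed rule and $\gamma_t^\star=\infty$ if it is infeasible. Let $V_f(x)=\|x\|_P^2$ on $\mathcal E_f$ and $V_f(x)=\infty$ elsewhere.

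> **Algorithm 1.**
> 1. Set $t=0$, solve (9), and put $\gamma^\star=\min\{\gamma_0^\star,V_f(x_0)\}$. If $\gamma^\star=\infty$, report infeasibility. Otherwise, if $\gamma^\star=V_f(x_0)$, go to 4.
> 2. Apply $u_t=a_t^\star$, increase $t$ by one, measure $x_t$, and solve (9).
> 3. If $a_t^\star\ne\text{stop}$, go to 2.
> 4. Put $\bar t=t$, and apply $u_f$ from now on.

### C. Closed-Loop Guarantees

The following guarantees hold for every choice of $N,\delta,\eta$.

**Theorem 1.** Suppose Assumptions 1–3 hold and $\gamma^\star<\infty$. For every $\Theta\in\Sigma$ and every noise sequence in $\mathbb W$, Algorithm 1 has the following properties.

i) It switches at a time $\bar t\le N$. If $\bar t>0$, then (9) is feasible and $\gamma_t^\star$ is nonincreasing on $\mathbb I_{[0,\bar t]}$.

ii) $x_t\in\mathbb X$ and $u_t\in\mathbb U$ for all $t\in\mathbb N$.

iii) The set $\mathcal E_{\rm RPI}=\{x:\|x\|_P^2\le\gamma_{\rm RPI}\}$ is RPI under $u_f$, and for $t\ge\bar t$,
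$$\|x_t\|_P^2-\gamma_{\rm RPI}\le(1-\lambda/c)^{t-\bar t}\big(\|x_{\bar t}\|_P^2-\gamma_{\rm RPI}\big).$$

iv) $\sum_{k<t}\ell(u_k,x_k)\le\gamma^\star+c\sum_{k<t}\|\omega_k\|^2$ for all $t\in\mathbb N$. In particular, $J_0^*(\Sigma)\le\gamma^\star$.

If (3) holds for all $\Theta\in\mathcal C$, then $\Sigma$ may be replaced by $\mathcal C$ in these statements.

*Proof.* **Part I: Before the switch.** Let $\bar t>0$. By Lemma 1, the states up to the switch have norm at most $\rho$, so Lemma 3 applies. Suppose $(\gamma,u_t)$ is feasible at time $t$. Then (5) gives
$$\min_{a\in\mathbb A_{t+1}}\widehat W_\gamma(h_{t+1},a)\le W_\gamma(h_t,u_t)+\eta\le-(N-t)\eta .$$
Hence the same $\gamma$ is feasible at time $t+1$. Since $\mathbb A_N=\{\text{stop}\}$, this proves i).

At the switch, $W_\gamma(h_{\bar t},\text{stop})<0$ for $\gamma=\gamma_{\bar t}^\star\le\gamma^\star$. The explanation from Lemma 1 i) has $C\succeq0$, so all its $g_j$ are negative. Thus $x_t\in\mathbb X$ for $t\le\bar t$, $x_{\bar t}\in\mathcal E_f$, and
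$$\sum_{k<\bar t}\big(\ell(u_k,x_k)-c\|\omega_k\|^2\big)+\|x_{\bar t}\|_P^2\le\gamma^\star. \tag{10}$$
If $\bar t=0$, these statements follow directly from Step 1 of the algorithm.

**Part II: After the switch.** We have
$$\ell(u,x)\ge\tfrac\lambda c\|x\|_P^2,\qquad c\|\omega\|^2\le\tfrac\lambda c\gamma_{\rm RPI}\quad(\omega\in\mathbb W). \tag{11}$$
For $x_t\in\mathcal E_f$, inequality (3) therefore gives
$$\|x_{t+1}\|_P^2-\gamma_{\rm RPI}\le(1-\lambda/c)\big(\|x_t\|_P^2-\gamma_{\rm RPI}\big).$$
Hence both $\mathcal E_f$ and $\mathcal E_{\rm RPI}$ are invariant, and ii) and iii) follow.

Summing (3) and adding (10) proves iv) for $t\ge\bar t$. For $t<\bar t$, replace $\omega_k$ by zero for all $k\ge t$. By causality, the first $t$ stage costs do not change. Apply the bound just proved to the modified run at time $N$, and use $\ell\ge0$. ∎

**Remark 2.** With the terminal controller of Remark 1, $\gamma^\star\le\|x_0\|_P^2$. This is at most the optimal value of the SOS program in [6], whichever degree and denominator were used there.

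### D. Near-Optimality and Complexity

The next theorem is our main result. It is an approximate converse to Theorem 1.

**Theorem 2.** For every $m$, $\kappa\ge1$ and $\epsilon\in(0,1)$, there are $N,\delta,\eta,b$, depending only on $m,\kappa,\epsilon$, such that the following holds for all $n$, $T$ and $q$.

Suppose Assumptions 1–3 and the bounds (4) hold. Let $\mathcal M$ be a model set such that every element of $\mathcal C$ is within distance $\delta$ of an element of $\mathcal M$. If $J_\epsilon^*(\mathcal M)\le\kappa$, then (9) is feasible at time zero and
$$\gamma^\star\le J_\epsilon^*(\mathcal M)+\epsilon .$$
Given $\mathcal C$ and the terminal ingredients, solving (9) takes $O(q^bn^2)$ operations per step, after $O(q^bn^3)$ operations offline. The constants depend only on $m,\kappa,\epsilon$.

*Proof.* Put
$$\beta=\frac{\epsilon}{12\kappa},\qquad N_1=1+\Big\lceil\frac{\kappa^3}{\beta^2}\Big\rceil,\qquad N=1+\Big\lceil\frac{2(N_1+3\kappa^4)}{\epsilon}\Big\rceil,\qquad\eta=\frac{\delta^2}{N+2}.$$
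Note that $N$ and $\rho$ do not depend on $\delta$. Below, $O(\delta)$ denotes a quantity bounded by $\delta$ times a constant that depends only on $\kappa$ and $\epsilon$. We take $\delta\le\epsilon/4$ and impose finitely many further smallness conditions on it, all depending only on $\kappa$ and $\epsilon$. The operation count then follows from Lemma 3.

Let $J=J_\epsilon^*(\mathcal M)+\epsilon/4\le2\kappa$, and let $\pi$ be a policy that satisfies (2) with bound $J$. Choose $\gamma\in\Gamma$ with
$$J_\epsilon^*(\mathcal M)+\tfrac34\epsilon\le\gamma\le J_\epsilon^*(\mathcal M)+\epsilon .$$

We turn $\pi$ into a strategy for the game (5). Given $x_0,\dots,x_k$, put $u_k'=\pi_k(x_0,\dots,x_k)$ and $S_k=\sum_{j<k}\ell(u_j',x_j)$. Stop at the first $k\ge1$ with
$$\|x_k\|_P^2\le\min\{(1-\epsilon/2)\gamma_f,\ \beta(1+S_k)\}, \tag{12}$$
and at time $N$ at the latest. Until then, play $u_k\in\mathbb U_\delta$ with $\|u_k-u_k'\|\le\delta$.

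Let $h$ be any history at which this strategy stops, and let $t$ be its length. Let $\xi$ be any explanation with $C(h,\xi)\succeq-\delta^2I$. Parts I–IV show that $g_j(h,\xi)\le-\delta^2$ for all $j$.

**Part I: The states form a trajectory of $\pi$.** Take $\Theta\in\mathcal C$ from Lemma 1 ii), and $\Theta'\in\mathcal M$ with $\|\Theta'-\Theta\|\le\delta$. Define $\omega_k'=x_{k+1}-\Theta'z(x_k,u_k')$. Since $\|x_k\|\le\rho$ and $\|\Theta\|\le\kappa+\kappa^2$,
$$\|\omega_k'-w_k\|\le(1+\kappa)\delta+\|\Theta\|(1+\rho)\delta+2\kappa(1+\rho)\delta=O(\delta).$$
Hence $\operatorname{dist}(\omega_k',\mathbb W)=O(\delta)$, which is at most $\epsilon/2$ for small $\delta$. Thus $x_0,\dots,x_t$ is the beginning of a closed-loop trajectory of $\pi$ with model $\Theta'$ and admissible noise. By (2),
$$S_t\le J+(1-\epsilon)c\sum_{k<t}\|\omega_k'\|^2. \tag{13}$$

**Part II: State constraints.** Fix $j\in\mathbb I_{[1,t]}$. Adding $\frac{\epsilon}{2\rho}x_j$ to $\omega_{j-1}'$ keeps it within distance $\epsilon$ of $\mathbb W$. By (2), $(1+\frac\epsilon{2\rho})x_j\in\mathbb X$. For small $\delta$, it follows that
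$$g_j\le\big(1+\tfrac\epsilon{2\rho}\big)^{-2}-1\le-\delta^2 .$$

**Part III: Terminal constraint.** We show that (12) holds at $k=t$. The argument adapts the usual observation that a cost bound forces a visit near the origin; see, e.g., [25].

Suppose (12) fails at $k=t$. Then $t=N$, and (12) fails on all of $\mathbb I_{[1,N]}$. For small $\delta$, (11) and (13) give
$$S_N\le J+O(\delta)+(1-\epsilon)N\tfrac\lambda c\gamma_f\le3\kappa+(1-\epsilon)N\tfrac\lambda c\gamma_f .$$

The right side of (12) is at least $\beta$, and $\lambda/c\ge\kappa^{-2}$. Hence (11) gives $S_k\ge(k-1)\beta/\kappa^2$. For $k\in\mathbb I_{[N_1,N]}$, this yields $\beta S_k\ge\kappa\ge\gamma_f$, so failure of (12) means $\|x_k\|_P^2>(1-\epsilon/2)\gamma_f$. Therefore
$$S_N\ge(N-N_1)(1-\epsilon/2)\tfrac\lambda c\gamma_f .$$
Comparing the two bounds and using $\lambda\gamma_f/c\ge\kappa^{-3}$ gives $N\epsilon/2\le N_1+3\kappa^4$. This contradicts the choice of $N$.

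So (12) holds at time $t$, and $g_{t+1}\le-\epsilon/(2\kappa)\le-\delta^2$ for small $\delta$.

**Part IV: Cost.** We have $(1+\beta)(1-\epsilon)\le1$ and $\beta(1+J)\le\epsilon/4$. By (12) and (13),
$$S_t+\|x_t\|_P^2\le\beta+(1+\beta)S_t\le J_\epsilon^*(\mathcal M)+\frac\epsilon2+c\sum_{k<t}\|\omega_k'\|^2 .$$
Replacing $u_k'$ by $u_k$ and $\omega_k'$ by $w_k$ changes the sums by $O(\delta)$. Hence $g_{t+2}\le-\epsilon/4+O(\delta)\le-\delta^2$ for small $\delta$.

**Part V: Feasibility.** We have shown that every explanation of $h$ either has $\lambda_{\min}(C)<-\delta^2$ or has $g_j\le-\delta^2$ for all $j$. Thus $W_\gamma(h,\text{stop})\le-\delta^2$ wherever the strategy stops. Backward induction in (5) gives $W_\gamma(x_0,u_0)\le-\delta^2=-(N+2)\eta$. By Lemma 3, $(\gamma,u_0)$ is feasible for (9) at time zero, so $\gamma^\star\le\gamma$. ∎

Applying Theorems 1 and 2 to the two covers of Section III-A gives the following.

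**Corollary 1.** Suppose Assumptions 1 and 2 hold, $\Psi\succ0$, and $N,\delta,\eta$ are chosen as in Theorem 2.

a) Use cover (a). If (4) holds, (3) holds on $\Sigma_{\rm e}$, and $J_\epsilon^*(\Sigma_{\rm e})\le\kappa$, then
$$J_0^*(\Sigma_{\rm e})\le\gamma^\star\le J_\epsilon^*(\Sigma_{\rm e})+\epsilon .$$
For fixed $m,\kappa,\epsilon$, solving (9) takes $O(n^2)$ operations per step, independently of $T$.

b) Use cover (b). If (4) holds, with $\kappa$ also bounding $\|\Theta\|$ on $\Sigma$, and $J_\epsilon^*(\Sigma)\le\kappa$, then
$$J_0^*(\Sigma)\le\gamma^\star\le J_\epsilon^*(\Sigma)+\epsilon. \tag{14}$$

In b), the number $q$ can be exponential in $np$. The next theorem shows that no method achieves (14) in polynomial time, unless P = NP. We use the standard encoding of maximum cut as quadratic maximization over a cube. We also use the following result [26]: for some constant factor greater than one, it is NP-hard to approximate the maximum cut size of a 3-regular graph within that factor.

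**Theorem 3.** There are absolute constants $\kappa$ and $\epsilon$ for which it is NP-hard to compute a number in $[J_0^*(\Sigma),\,J_\epsilon^*(\Sigma)+\epsilon]$ from rational data. This holds even for instances with $m=1$ that satisfy the hypotheses of Corollary 1 b).

*Proof.* Take a 3-regular graph with $n$ vertices, Laplacian $\mathcal L$ and maximum cut size $\chi\in[3n/4,3n/2]$. We may assume that $n$ is large. For a rational $\epsilon\le1/2$, put
$$Q=I+\mathcal L,\quad R=S_u=1,\quad S_x=0,\quad G=I,\quad c=84/\epsilon,\quad x_0=e_1 .$$
Then $\lambda=1$, $\|Q\|\le7$ and $\|x_0\|_Q^2=4$.

**Part I: The data.** Let $\Theta_s=0$, so that any state sequence in the unit ball is a valid recording. Define
$$\bar\alpha=\frac1{2\lceil\sqrt n\rceil},\qquad r=1-n^{-2},\qquad\theta=\frac{1-r^2}{2r\bar\alpha}=o(\bar\alpha).$$
Record the following transitions $(x,u)\to x^+$, with both signs:
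$$\begin{aligned}
&(0,1)\to\pm e_1,\qquad(e_j,0)\to\pm e_1,\qquad(e_j,1)\to\pm e_1&&(j\ge2),\\
&(e_1,1)\to0,\qquad(\theta e_1,0)\to\pm re_j&&(j\ge1).
\end{aligned}$$
Join them into one trajectory of length $O(n)$ by inserting the transitions $(x^+,0)\to0$ and $(0,0)\to x$, where $x$ is the next starting state.

The two inequalities $\|\pm e_1-y\|\le1$ force $y=0$. By the first line, every $\Theta\in\Sigma$ therefore has $A=\alpha e_1^\top$, $B=0$ and $\tilde B=\tilde\alpha e_1^\top$ for some vectors $\alpha,\tilde\alpha$. The second line is equivalent to
$$\|\alpha+\tilde\alpha\|\le1,\qquad\|\alpha\|_\infty+\tfrac\theta{2r}\|\alpha\|^2\le\bar\alpha .$$
Thus $\|\alpha\|_\infty\le\bar\alpha$, $\|A\|\le1/2$ and $\|\Theta\|\le2$ on $\Sigma$. In particular, $\Sigma$ is bounded, so $\Psi\succ0$. Conversely, $[\alpha e_1^\top\ 0\ 0]\in\Sigma$ whenever $\|\alpha\|_\infty\le\bar\alpha-\theta/(8r)$.

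Assumption 2 holds with $u_f=0$, $P=14I$ and $\gamma_f=c^2$, because $14\|Ax+\omega\|^2\le7\|x\|^2+28\|\omega\|^2$.

**Part II: The value.** A convex function attains its maximum over a cube at a vertex. Hence, as $n\to\infty$,
$$\max_{\|\alpha\|_\infty\le\bar\alpha}\|\alpha\|_Q^2=\bar\alpha^2(n+4\chi)=\tfrac14+\tfrac\chi n+o(1).$$
Put $J^\circ=\frac{17}4+\frac\chi n\le\frac{23}4$. For the models $[\alpha e_1^\top\ 0\ 0]$ and zero noise, every policy has $x_1=\alpha$. This gives $J_0^*(\Sigma)\ge J^\circ-o(1)$.

For the upper bound, use $u\equiv0$. The free response costs $4+\|\alpha\|_Q^2/(1-\alpha_1^2)\le J^\circ+o(1)$. The $\ell_2$-gain from noise to state is at most two. Therefore
$$\sum_{k<t}\ell(0,x_k)\le(1+\epsilon)(J^\circ+o(1))+28(1+1/\epsilon)\sum_{k<t}\|\omega_k\|^2 .$$
Since $28(1+1/\epsilon)\le(1-\epsilon)c$, we get $J_\epsilon^*(\Sigma)\le J^\circ+6\epsilon$ for large $n$. All required bounds now hold with $\kappa=c^2$.

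Any number in the stated interval determines $\chi/n\ge3/4$ to within $7\epsilon+o(1)$. For sufficiently small $\epsilon$, this is NP-hard by [26]. ∎

**Remark 3.** Theorem 2 has two limitations. First, the constants from our proof are triply exponential in a polynomial of $m$, $\kappa$ and $1/\epsilon$, so Algorithm 1 is not a practical method at these parameter values. Second, the comparison is with the tightened value. We do not claim that $J_\epsilon^*\to J_0^*$ as $\epsilon\to0$ for every instance.

## IV. Example

We compare the two sets of hypotheses analytically. The SOS program in [6] imposes a matrix inequality on all of $\mathbb R^n$, which has the following consequence. A related obstruction in continuous time appears in [27].

**Proposition 1.** Suppose the SOS program [6, (8)] is feasible, with Lyapunov matrix $P$. Let $[A\ B\ \tilde B]\in\Sigma$ with $\tilde B=[B_1\cdots B_m]$, and suppose $B_1^\top y,\dots,B_m^\top y$ are linearly independent for some $y$. Then $A^\top PA-P+Q\preceq0$. In particular, $A$ is Schur stable.

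*Proof.* Let $b_i$ be the columns of $B$, and let $K(x)x/d(x)$ be the rational controller. By [6, (19)], $\Pi(x)^\top P\,\Pi(x)\preceq P-Q$ for all $x\in\mathbb R^n$, where
$$\Pi(x)=A+[\,b_1+B_1x\ \cdots\ b_m+B_mx\,]K(x)/d(x).$$
The independence condition holds for a dense set of $y$, since it fails only on the zero set of a nonzero polynomial. For each such $y$, some $x$ solves $y^\top(b_i+B_ix)=0$ for all $i$. Then, for every $v$,
$$y^\top Av=y^\top\Pi(x)v\le\|y\|_{P^{-1}}\|v\|_{P-Q}.$$
By continuity, $y^\top Av\le\|y\|_{P^{-1}}\|v\|_{P-Q}$ holds for all $y$. Taking $y=PAv$ proves the claim. ∎

The zone temperature example of [6] has $A_s=1$ and $B_s=\tilde B_s=-0.5$. Its parameters are $G=10^6$, $Q=R=0.01$, $c=5$ and $S_x=100$, and we take $S_u=500$. Since $\Theta_s\in\Sigma$, Proposition 1 shows that the SOS program is infeasible for every degree and denominator. Numerical solutions can therefore satisfy it only up to solver tolerance.

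Assumption 2 does hold, provided the data determine each of the three parameters to within $0.05$. Take $u_f(x)=0.4x$, $P=0.25$ and $\gamma_f=\gamma_{\rm RPI}=0.0025$. Then $\mathcal E_f=[-0.1,0.1]=\mathbb X$, and $\|u_f(x)\|_{S_u}^2\le0.8$ on this set. The closed loop there is $x^+=\varphi x+\omega$ with $|\varphi|\le0.9$, so
$$0.25(\varphi x+\omega)^2\le0.25\big(\tfrac{20}{19}\varphi^2x^2+20\omega^2\big)\le0.214x^2+5\omega^2 .$$
Since $\ell(u_f(x),x)=0.0116x^2$, inequality (3) follows. Theorem 1 thus applies from every initial state in $\mathbb X$.

## V. Conclusion

For a bounded model set and a given local terminal controller, we obtained a bilinear data-driven min-max MPC scheme with closed-loop guarantees and an approximate converse. Its cost bound is at most $\epsilon$ above the best that any causal controller achieves in the $\epsilon$-tightened problem. For ellipsoidal model sets, the online effort is quadratic in the state dimension when the number of inputs, the accuracy, and the norm and cost bounds are fixed. For exact pointwise-noise sets, the same accuracy is attainable but NP-hard. Reducing the constants to a practical size remains open.
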